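# A Distribution-Free Separation Between Large and Small Initial Learning Rates in Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained with a large initial learning rate and then annealed tend to generalize better than networks trained with a small learning rate throughout. Existing proofs of this effect use data distributions built for the purpose. We prove a separation for every regression problem with bounded labels and inputs of intrinsic dimension at least eight. The model is a deep, wide tanh network with Gaussian initialization of any gain above one and a suitable output multiplier. All layers are trained by full-batch gradient descent, without injected noise or weight decay. With learning rates below the stability threshold, the network fits the training set and predicts no better than the zero function. Started far above the threshold and then annealed, the same network fits the training set and approaches the Bayes risk. The reason is that a large step prevents each example from acting on its own prediction, while preserving its effect on all other inputs. This postpones memorization until the learning rate is annealed.

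## 1 Introduction

Deep networks are usually trained with a large learning rate that is reduced once the training loss stalls. Li, Wei and Ma [1] proposed that this helps because it changes the *order* in which the network learns. They proved this for a two-layer network with injected Gaussian noise, on a distribution made of two designed patterns. They also suggested a general principle: a large learning rate favors a kernel that generalizes over a kernel that memorizes.

A designed distribution cannot show how general this principle is. If the labels were arranged differently, the small learning rate might win. We ask whether one network can benefit from a large initial learning rate whatever the target function is. It can, and the benefit is the entire gap between the trivial predictor and the optimal one. The following statements simplify Theorems 3.3 and 3.4.

**Theorem 1.1 (Informal, large initial LR + anneal).** *Train a sufficiently deep and wide tanh network by gradient descent, starting with a learning rate that exceeds the stability threshold by a factor exponential in the depth. For any target function and any bounded label noise, the network will:*

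1. *learn the target before annealing, while its training loss levels off at the Bayes risk;*
2. *fit the noise after annealing, without changing its test predictions.*

*Thus the training loss tends to zero and the test risk tends to the Bayes risk.*

**Theorem 1.2 (Informal, small initial LR).** *With learning rates below the stability threshold, the same network will:*

1. *memorize each training label separately;*
2. *predict approximately zero on fresh inputs, at every stopping time.*

*Thus the training loss tends to zero and nothing is learned.*

Here the two competing patterns belong to the network and not to the data. Its tangent kernel has a broad part, which generalizes, and a very tall diagonal spike, which memorizes. With small steps the spike removes the residuals before the broad part can use them. A large step moves the weights out of the region where the spike of that step is felt, so only the broad part remains.

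### 1.1 Related Work

After [1], Lu et al. [2] obtained a separation for SGD without injected noise. They use a two-layer network on a model with strong and weak features, and assume that training oscillates. Nakkiran [3] constructed a convex example. Ranade and Sahai [4] study a stylized model in which one pass at an unstable rate lowers the test error and raises the training error. Qiao et al. [5] prove generalization for minima of univariate ReLU networks that are stable at a large learning rate; those minima do not interpolate. Ozgul et al. [6] show that decay can speed up nonconvex optimization exponentially. We know of no earlier separation between an annealed and a small learning rate that holds for every target function.

Our networks lie in the chaotic phase of Poole et al. [7]. Xiao, Pennington and Schoenholz [8] found from the neural tangent kernel (NTK) [9] that such networks are trainable but fail to generalize. Theorem 1.2 extends their conclusion to the nonlinear dynamics in our scaling. The main new result is Theorem 1.1, which shows that the learning rate alone removes this failure. Haas et al. [10] obtain consistent interpolation in fixed dimension from a "spiky-smooth" kernel, tuning the spike through a modified activation. Drews and Kohler [11] prove universal consistency for a specially structured network trained with small steps.

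Analyses of catapults and of the edge of stability [12, 13, 14] describe how an unstable learning rate reduces curvature. In our setting the Gauss–Newton curvature does not decrease. Closer in spirit, Kong and Tao [15] show that large deterministic steps treat fine-scale roughness of an objective as noise. We also build on two ideas from elsewhere: gradients of deep networks decorrelate across inputs [16], and weight noise produces a kernel that depends on two times [1, 17]. Our starting point is the infinite-width limit of Yang and Hu [18, 19], in the form given by Bordelon and Pehlevan [20]. Our technical contribution is to control these equations at large depth.

## 2 Setup and Notations

**Data distribution.** We observe $n$ i.i.d. pairs $(x_j,y_j)$ with $|y|\le1$ and $\mathbb E y^2>0$. Inputs lie in the cap $\mathcal X=\{x\in S^{d-1}:x_{(d)}\ge\sqrt3/2\}$, where $x_{(d)}$ is the last coordinate. In particular $x\cdot x'\ge 1/2$. Their law $\mu$ satisfies
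$$\mu\{x':|x'-x|\le r\}\le C_0r^8\qquad\text{for all }x,\ r>0.\tag{2.1}$$
Bounded inputs can be mapped into $\mathcal X$ by appending a large constant and normalizing. Condition (2.1) then holds for every bounded density in dimension at least eight. It holds for *every* bounded input law if eight independent uniform coordinates are appended first.

Let $R(f)=\mathbb E(f(x)-y)^2$, and let $\widehat R$ be its empirical version. Put $f^*(x)=\mathbb E[y|x]$ and $R^*=R(f^*)$. At test time we use the prediction $[f]$ clipped to $[-1,1]$.

**Deep network model.** The network has depth $L$, width $m$ and weights $U=(U^1,\dots,U^{L+1})$, initialized with i.i.d. $\mathcal N(0,1)$ entries:
$$h^1=U^1x,\qquad h^{\ell}=\frac{U^{\ell}\sigma(h^{\ell-1})}{\sqrt m},\qquad N(U;x)=U^{L+1}\cdot\sigma(h^L),\qquad f=\frac{\Gamma}{m}N .$$
This is the mean-field parameterization [19, 20] with output multiplier $\Gamma$.

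The activation is odd, bounded, and concave on $[0,\infty)$. It has three bounded derivatives, $\sigma'>0$, and $\mathbb E\sigma(Z)^2=1$ for $Z\sim\mathcal N(0,1)$. The main example is a tanh network of any gain $G>1$ at its stationary variance. That is, $\sigma(z)=G\tanh(\sqrt q z)/\sqrt q$, where $q>0$ solves $q=G^2\mathbb E\tanh^2(\sqrt qZ)$.

**Kernels.** Let $\kappa(u)=\mathbb E\sigma(Z)\sigma(Z')$ for standard normals with correlation $u$. Put $a=\kappa'(0)$ and $\chi=\kappa'(1)$, so that $a<1<\chi$ by Proposition A.1. The NTK is $\Theta_L(x\cdot x')$, where
$$\Theta_0(u)=u,\qquad \Theta_\ell=\kappa^{\circ\ell}+\kappa'(\kappa^{\circ(\ell-1)})\,\Theta_{\ell-1}.$$
Its diagonal is $\Theta_L(1)=\sum_{\ell=0}^L\chi^\ell$, while at a fixed distance from the diagonal it has order $La^L$. Define the *smoothed kernel* and a weight by
$$k(x,x')=\frac{\Theta_L\big((1-n^{-1/4})\,x\cdot x'\big)}{(L+1)a^L},\qquad w(x,x')=\max\{|x-x'|,n^{-1/8}\}^{-4}.$$
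The kernel $k$ is positive semidefinite, and $0\le k\le Cw\le C\sqrt n$ by Lemma A.2.

**Notations.** Constants $c,C>0$ depend only on $\sigma$ and $C_0$, and may change between lines. Asymptotic notation refers to $n\to\infty$ and is uniform in the depth, the schedule and the number of steps. We write $\|r\|_n^2=\frac1n\sum_{j=1}^nr_j^2$, and set
$$\zeta=n^{-1/20},\qquad Q=\exp(L/\sqrt{\log n}).$$

## 3 Main Results

We train all layers by
$$U_{t+1}=U_t-\tfrac12 m\,\eta_t\nabla\widehat R(U_t).$$
For a fixed sample, time $t$ and input $x$, the output converges almost surely as $m\to\infty$ to a deterministic value $f_t(x)$ (Proposition A.3). We state the theorems for $f_t$. By bounded convergence, they describe every sufficiently wide network over any fixed number of steps.

The stability threshold of the linearized network is $(1+o(1))\eta_*$, where
$$\eta_*=\frac{2n}{\Gamma^2\Theta_L(1)}$$
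(see Lemma 4.3). Call a step *small* if $\tau_t:=\eta_t/\eta_*\in(0,0.99]$. We compare two algorithms.

- **Algorithm 1 (L-S).** Use the learning rate $\eta_{\rm L}$ for $T\ge1$ steps, and then any sequence of small steps.
- **Algorithm 2 (S).** Use any sequence of small steps. This is the case $T=0$.

**Assumption 3.1 (Network).** The depth satisfies $L\ge(T+1)\log^3n$, and
$$\Gamma=\frac{\chi^{L/2}}{(L+1)a^L\,\delta\sqrt n}\qquad\text{for some }\delta\in[n^{-0.12},n^{-0.08}].$$

**Assumption 3.2 (Schedule).** We have $T\le n^{1/200}$ and
$$\eta_{\rm L}=\frac{\theta}{\Gamma^2(L+1)a^L}\qquad\text{for some }\theta\in[n^{-1/500},\theta_0],$$
where $\theta_0\le1$ is a sufficiently small constant. If $R^*=0$, we also require $T\le\sqrt{\log n}$.

These choices give $\eta_{\rm L}/\eta_*\ge e^{cL}$.

**Theorem 3.3 (Analysis of Algorithm L-S).** *Fix any distribution as in Section 2. Under Assumptions 3.1 and 3.2, for all large $n$, the following hold with probability at least $1-1/n$.*

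1. *For $t\le T$, we have $\widehat R(f_t)\ge R^*-n^{-1/60}$.*
2. *For $t\ge T$, we have $\widehat R(f_t)\le4\exp\big(-\frac1{50}\sum_{s=T}^{t-1}\tau_s\big)$.*
3. *For $t\ge T$ and every odd polynomial $P$ of degree at most $L/2$,*
$$\sqrt{R([f_t])-R^*}\ \le\ \|f^*-P\|_{L^2(\mu)}+\frac{C_P}{\sqrt{\theta T}}+n^{-1/60},$$
*where $C_P$ depends only on $P$ and $\sigma$.*

*Odd polynomials are dense in $L^2(\mu)$. Hence $\sup_{t\ge T}R([f_t])\to R^*$ in probability whenever $\theta T\to\infty$.*

**Theorem 3.4 (Lower bound for Algorithm S).** *Under Assumption 3.1, for all large $n$, with probability at least $1-1/n$, every sequence of small steps satisfies, for all $t$,*
$$\widehat R(f_t)\le\exp\Big(-\frac1{50}\sum_{s<t}\tau_s\Big),\qquad R([f_t])\ge\mathbb Ey^2-\frac4{\sqrt n}.$$

One choice of hyperparameters works for every distribution.

**Corollary 3.5.** *Take $L=\lceil\log^4n\rceil$, $\delta=n^{-1/10}$, $T=\lfloor\sqrt{\log n}\rfloor$ and $\theta=T^{-1/2}$, and let all small steps equal $\eta_*/2$. Run both algorithms for $2T$ steps from the same initialization. If the width grows fast enough with $n$, both training losses tend to zero in probability. The test risk of L-S tends to $R^*$, and that of S tends to $R^*+\|f^*\|^2_{L^2(\mu)}$.*

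**Decoupling the updates from the residuals.** With residuals $r_{t,j}=y_j-f_t(x_j)$, the update is
$$U_{t+1}=U_t+\chi^{-L/2}\sum_je_{t,j}\nabla N(U_t;x_j),\tag{3.1}$$
$$e_{t,j}=\frac{\theta\delta}{\sqrt n}\,r_{t,j}\quad(t<T),\qquad e_{t,j}=\frac{2\tau_t\delta\sqrt n\,(L+1)a^L}{\Theta_L(1)}\,r_{t,j}\quad(t\ge T).\tag{3.2}$$
We first study (3.1) for arbitrary deterministic coefficients. We include a test point $x_0$, with $e_{t,0}=0$.

Call $x_0,\dots,x_n$ *regular* if their pairwise distances are at least $1/n$ and $\sum_{j=0}^nw(x_i,x_j)^2\le n\log^2n$ for every $i$. Call the coefficients *admissible* if:

- **(E1)** $|e_{t,j}|\le\bar e$ for $t<T$, where $nT\bar e^2\le n^{-1/8}$;
- **(E2)** $\sum_je_{t,j}^2\ge n^{-1/4}$ for each $t<T$;
- **(E3)** $\sum_{t\ge T}\sum_j|e_{t,j}|\le Q(a/\chi)^L$.

Condition (E2) is where the learning rate must be large. A statement about time $t$ needs these conditions only for the steps before $t$.

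An *index* $\alpha=(t,i)$ denotes the evaluation of $U_t$ at $x_\alpha=x_i$. It is *hot* if $t<T$ and *cold* otherwise. We write $\beta\prec\alpha$ if $\beta$ has an earlier time, and $\beta\preceq\alpha$ if $\beta\prec\alpha$ or $\beta=\alpha$. Distinct cold indices with the same input are *twins*. All other pairs of distinct indices are *split*.

## 4 Characterization of Algorithm 1 (L-S)

**Phase I: large learning rate.** The central lemma says that large steps act through the smoothed kernel.

**Lemma 4.1.** *For regular points and admissible coefficients, for all $t\le T$ and $0\le i\le n$,*
$$\Big|\delta\sqrt n\,f_t(x_i)-\sum_{s<t}\sum_jk(x_i,x_j)\,e_{s,j}\Big|\le C\zeta\,\bar e\,Tn\log^2n .$$

The lemma applies at the training points themselves. An example influences its own prediction with weight $k(x_i,x_i)/n=O(n^{-1/2})$, so it cannot be memorized. Training therefore follows the population iteration
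$$F_0=0,\qquad F_{t+1}=F_t+\theta\,\mathsf K(f^*-F_t),$$
where $\mathsf K$ is the integral operator of $k$ on $L^2(\mu)$.

**Lemma 4.2.** *Draw $x_0\sim\mu$ independently of the sample. With probability at least $1-n^{-2}$, the points are regular, (E1) and (E2) hold, and for all $t\le T$,*
$$\max_{0\le i\le n}|f_t(x_i)-F_t(x_i)|\le n^{-1/50},\qquad|\widehat R(f_t)-R(F_t)|\le n^{-1/60}.$$

**Phase II: after annealing.** For $\alpha=(t,i)$ and $\beta=(s,j)$, let
$$H_{\alpha\beta}=\lim_{m\to\infty}\tfrac1m\langle\nabla N(U_t;x_i),\nabla N(U_s;x_j)\rangle .$$

**Lemma 4.3.** *For regular points and admissible coefficients, $H_{\alpha\beta}=(1+o(1))\Theta_L(1)$ if $\alpha,\beta$ are equal or twins. If they are split, $|H_{\alpha\beta}|\le e^{-cL}\Theta_L(1)$.*

The spike is thus still present when Phase I ends, and small steps can use it.

**Lemma 4.4.** *Suppose the points are regular, (E1) and (E2) hold, and $\widehat R(f_T)\le4$. Then every sequence of small steps satisfies (E3), and for all $t\ge T$,*
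$$\widehat R(f_t)\le\widehat R(f_T)\exp\Big(-\frac1{50}\sum_{s=T}^{t-1}\tau_s\Big),\qquad|f_t(x_0)-f_T(x_0)|\le e^{-cL}.$$

## 5 Characterization of Algorithm 2 (S)

Algorithm S consists of Phase II alone. Since $f_0=0$, Lemma 4.4 with $T=0$ gives the following.

**Lemma 5.1.** *For regular points, Algorithm S satisfies $\widehat R(f_t)\le\exp(-\frac1{50}\sum_{s<t}\tau_s)$ and $|f_t(x_0)|\le e^{-cL}$ for all $t$.*

By Lemma 4.3, the Gram matrix of the per-example gradients is $\Theta_L(1)(I+o(1))$ at every step of both algorithms. The two solutions therefore have the same nonzero Gauss–Newton eigenvalues up to a factor $1+o(1)$. They are equally sharp to leading order, yet only one of them generalizes.

## 6 Proof Sketches

### 6.1 Proof Sketch for Large Learning Rate

The effect of an old update on a new prediction passes through the layers. At each layer it is multiplied by approximately $\kappa'(\rho)$, where $\rho$ is the correlation between the old and the new forward pass. This factor is $\chi>1$ while the passes agree, and $a<1$ once they have decorrelated. In the NTK, two passes on the same input agree through all $L$ layers. This creates the spike.

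The gradients of different examples are nearly orthogonal, so a large step displaces the first layer like a random perturbation of size at least $cn^{-1/8}$. The squared displacement grows by a factor near $\chi$ per layer. After $O(\log n)$ layers, two passes on the same input have decorrelated. Because $\chi/a<\chi^2$, their advantage over passes on different inputs is only $O(\sqrt n)$. The displacement is also too small to affect passes on well-separated inputs.

The difficulty is that the same weights are reused in every forward and backward pass. Appendix C handles this by an induction that alternates between the two directions. Nearly independent backward signals imply that forward passes separate. Separated forward passes imply that the next backward signals are nearly independent.

### 6.2 Proof Sketch for Small Learning Rate

All small steps together displace the first layer by about $(a/\chi)^L$. Depth amplifies this by about $\chi^{L/2}$, which leaves it exponentially small. Twins therefore agree through the whole network, and each residual contracts separately. Appendix D gives the details.

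## 7 Conclusion

For deep sigmoidal networks in the chaotic phase, the initial learning rate decides whether gradient descent interpolates with optimal risk or with trivial risk, for every target function. This establishes the learning-order principle of [1] without a designed distribution or injected noise.

The result has limits. We give no quantitative bound on the width, and the exponents are far from optimized. The output multiplier must lie in the window of Assumption 3.1. We treat the square loss, and we do not cover ReLU networks or learning rates between the two regimes. Finally, annealing here lowers only the training loss, whereas in practice it often lowers the test error as well.

## A Basic Properties and Toolbox

**Proposition A.1.** *We have $\kappa(u)=\sum_{j\ \rm odd}\kappa_ju^j$ with $\kappa_j\ge0$, $\sum\kappa_j=1$ and $\kappa_3>0$. Also $\kappa'(u)=\mathbb E\sigma'(Z)\sigma'(Z')$, the derivative $\kappa''$ is bounded, $a<1$, and $a\chi>1$. The map $V(q)=\mathbb E\sigma(\sqrt qZ)^2$ satisfies $0\le V'(1)<1$.*

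*Proof.* The series and its derivatives come from the Hermite expansion of $\sigma$. Since $\mathbb E\sigma'''(Z)=\mathbb EZ\sigma''(Z)<0$, we get $\kappa_3>0$ and hence $a<1$. Concavity gives $0\le z\sigma'(z)\le\sigma(z)$ for $z\ge0$, strictly for large $z$. Thus $V'(1)=\mathbb EZ\sigma(Z)\sigma'(Z)\in[0,1)$.

Since $\chi\ge a+3(1-a)$, the inequality $a\chi>1$ follows from $a>1/2$. To prove the latter, write $\sigma=\int_0^\infty\sigma_s\,|\sigma''(s)|\,ds$, where $\sigma_s$ clips its argument to $[-s,s]$. Put $P(s)=\Pr(|Z|<s)=\mathbb EZ\sigma_s(Z)$. We claim that $2P(s)^2>\mathbb E\sigma_s(Z)^2$.

After differentiating in $s$, it suffices to show $2P(s)\varphi(s)>s\Pr(Z>s)$, where $\varphi$ is the normal density. If $P(s)\ge1/2$, this follows from Mills' inequality. Otherwise $s<0.68$, and
$$2P(s)\varphi(s)\ge4s\varphi(s)^2>\tfrac s2e^{-s^2/2}\ge s\Pr(Z>s).$$
Minkowski's inequality now gives $1<\sqrt2\,\mathbb EZ\sigma(Z)=\sqrt{2a}$. ∎

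We can therefore fix constants with
$$\sqrt{\chi/a}<\chi_-<\chi,\qquad a/\sqrt\chi<\lambda<a,\qquad\max\{a,\lambda/a,V'(1)\}<\nu<1 .$$
For $s\in(0,1]$ and a sufficiently large constant $C_1$, define
$$\ell^*(s)=\Big\lceil\frac{2\log(1/s)}{\log\chi_-}\Big\rceil,\qquad W_\ell(s)=\max\{s,\chi_-^{-\ell/2}\}^{-4},\qquad\varrho_\ell(s)=\min\{1,C_1a^{\ell-\ell^*(s)}\}.$$

**Lemma A.2.** *Fix $s$.*

1. *We have $\varrho_\ell\le Ca^\ell W_\ell$.*
2. *Suppose $|X_0|\le\epsilon_0$ and $|X_\ell|\le(\kappa'(\varrho_{\ell-1})+C\zeta\nu^\ell)|X_{\ell-1}|+\epsilon_\ell a^\ell W_\ell$. Then $|X_\ell|\le C'a^\ell W_\ell\sum_{j\le\ell}\epsilon_j$.*
3. *If $0\le u\le1-s^2/2$, then $\kappa^{\circ\ell}(u)\le\varrho_\ell$ and $\Theta_\ell(u)\le C(\ell+1)a^\ell W_\ell$. In particular $k\le Cw$.*

*Proof.* Note that $W_\ell\asymp\chi_-^{2\min(\ell,\ell^*)}$ and $a\chi_-^2>\chi$. This gives part 1.

In part 2, the multipliers up to layer $\ell^*$ are at most $a\chi_-^2$. Later ones are at most $a+\chi\varrho_{\ell-1}^2+C\zeta\nu^\ell$, and the excess over $a$ is summable. The product of the multipliers from layer $j+1$ to layer $\ell$ is therefore at most $Ca^{\ell-j}W_\ell/W_j$. Sum over $j$.

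For part 3, we have $1-\kappa(u)\ge\chi_-(1-u)$ in a fixed neighborhood of $1$. The iterates leave this neighborhood by layer $\ell^*+C$. The bound
$$|\kappa(u)|\le|u|\,(a+(1-a)u^2)\tag{A.1}$$
then gives geometric decay. Applying it again with the now summable $u^2$ gives the rate $a$. The bound on $\Theta_\ell$ follows from parts 1 and 2. ∎

### A.1 The infinite-width equations

We use the Tensor Programs master theorem ([18, Theorem 2.10], in the version with scalars [19, Theorem 7.4]), which states the following.

> Consider a fixed program that builds vectors in $\mathbb R^m$ from initial vectors with i.i.d. jointly Gaussian coordinates. It may multiply by independent matrices $M$ with i.i.d. $\mathcal N(0,1/m)$ entries, or by their transposes. It may apply pseudo-Lipschitz coordinatewise maps that depend on earlier coordinate averages. Then every coordinate average of a pseudo-Lipschitz function converges almost surely to its expectation in a scalar model. In that model, $Mz$ is a centered Gaussian plus $\sum_g g\,\mathbb E[\partial z/\partial\hat g]$. The sum runs over earlier products $M^\top g$, and $\hat g$ is the Gaussian part of $M^\top g$. The Gaussian parts of $Mz$ and $Mz'$ have covariance $\mathbb Ezz'$. The same rules hold with $M$ and $M^\top$ exchanged. The Gaussian families of different matrices, of their transposes, and of the initial vectors are independent.

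Partial derivatives are formal, with all expectations held fixed. Covariances may be singular.

**Proposition A.3.** *In layer $\ell$, let $u\sim\mathcal N(0,\Phi^{\ell-1})$ and $\xi\sim\mathcal N(0,\Sigma^\ell)$ be independent. Put $p_{\alpha\beta}=\chi^{-\ell/2}A^{\ell-1}_{\alpha\beta}$ and*
$$h_\alpha=u_\alpha+\sum_{\beta\prec\alpha}p_{\alpha\beta}g_\beta,\qquad g_\alpha=\sigma'(h_\alpha)b_\alpha,\qquad b_\alpha=\xi_\alpha+\sum_{\beta\preceq\alpha}D^\ell_{\alpha\beta}\sigma(h_\beta).\tag{A.2}$$
*Write $I_{\alpha\beta}=\partial h_\alpha/\partial u_\beta$ and $J_{\alpha\beta}=\partial h_\alpha/\partial\xi_\beta$. Define recursively*
$$\Phi^\ell_{\alpha\beta}=\mathbb E\sigma(h_\alpha)\sigma(h_\beta),\qquad A^\ell_{\alpha\beta}=e_\beta\Phi^\ell_{\alpha\beta}+\chi^{\ell/2}\,\mathbb E\sigma'(h_\alpha)J_{\alpha\beta}\quad(\beta\prec\alpha),$$
$$\Sigma^{\ell-1}_{\alpha\beta}=\chi^{-1}\mathbb Eg_\alpha g_\beta,\qquad D^{\ell-1}_{\alpha\beta}=\chi^{-(\ell-1)/2}e_\beta\Sigma^{\ell-1}_{\alpha\beta}\mathbf 1_{\beta\prec\alpha}+\chi^{-1/2}\,\mathbb E\frac{\partial g_\alpha}{\partial u_\beta}.$$
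*The boundary values are $\Phi^0_{\alpha\beta}=x_\alpha\cdot x_\beta$, $A^0_{\alpha\beta}=e_\beta\Phi^0_{\alpha\beta}$, $\Sigma^L_{\alpha\beta}=1$ and $D^L_{\alpha\beta}=\chi^{-L/2}e_\beta\mathbf 1_{\beta\prec\alpha}$. Then, for $\alpha=(t,i)$,*
$$f_t(x_i)=\Gamma\chi^{-L/2}\sum_{\beta\prec\alpha}A^L_{\alpha\beta},\qquad H_{\alpha\beta}=\sum_{\ell=0}^L\chi^{L-\ell}\Sigma^\ell_{\alpha\beta}\Phi^\ell_{\alpha\beta}.\tag{A.3}$$

*Proof.* At finite width, let $b^\ell=\chi^{-(L-\ell)/2}\partial N/\partial\sigma(h^\ell)$ and $g^\ell=\sigma'(h^\ell)\odot b^\ell$. Then $b^{\ell-1}=\chi^{-1/2}(U^\ell)^\top g^\ell/\sqrt m$. For $2\le\ell\le L$, summing (3.1) over the indices $\beta$ before time $t$ gives
$$\frac{U^\ell_t}{\sqrt m}=\frac{U^\ell_0}{\sqrt m}+\frac{\chi^{-\ell/2}}m\sum_\beta e_\beta\,g^\ell_\beta\,\sigma(h^{\ell-1}_\beta)^\top .$$
The first and last layers have analogous expansions. Apply the master theorem with $M=U_0^\ell/\sqrt m$. The rank-one terms give the terms containing $e_\beta$, and $M$ gives the Gaussian and derivative terms. Residuals are coordinate averages, so gradient descent itself is covered, with their limits in (3.2).

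The output converges to $\Gamma\,\mathbb Eb_\alpha\sigma(h_\alpha)$ in layer $L$. Gaussian integration by parts gives the first formula in (A.3). Summing the inner products of the layer gradients gives the second. ∎

We write $\dot\Phi^\ell_{\alpha\beta}=\mathbb E\sigma'(h_\alpha)\sigma'(h_\beta)$ and $\|D\|=\max_\alpha\sum_\beta|D_{\alpha\beta}|$. The correlation matrix of $\Phi^\ell$ is $\rho^\ell$.

### A.2 Derivative bounds

Fix a layer with $\|D^\ell\|\le1$ and $\Sigma^\ell_{\alpha\alpha}\le2$. Let $p_\beta=\max_\alpha|p_{\alpha\beta}|$ and $S_\beta=p_\beta(1+|\xi_\beta|)$. Subscripts $H$ and $C$ denote sums over hot and cold indices. Set
$$\Pi=\prod_s\Big(1+C\sum_iS_{(s,i)}\Big).$$
Induction on time gives a discrete Gronwall inequality for nonnegative $X_\alpha$:
$$X_\alpha\le X+C\sum_{\gamma\prec\alpha}S_\gamma\max_{\gamma'\preceq\gamma}X_{\gamma'}\ \text{ for all }\alpha\quad\Longrightarrow\quad X_\alpha\le X\Pi .\tag{A.4}$$
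Any derivative of (A.2) satisfies $\partial h_\alpha=\partial u_\alpha+\sum_{\gamma\prec\alpha}p_{\alpha\gamma}\partial g_\gamma$, where
$$\partial g_\gamma=\sigma'(h_\gamma)\partial\xi_\gamma+\sigma''(h_\gamma)b_\gamma\,\partial h_\gamma+\sigma'(h_\gamma)\sum_{\gamma'\preceq\gamma}D_{\gamma\gamma'}\sigma'(h_{\gamma'})\,\partial h_{\gamma'}.\tag{A.5}$$

**Lemma A.4.** *We have $I_{\alpha\alpha}=1$ and*
$$\sum_{\beta\ne\alpha}|I_{\alpha\beta}|\le\Pi-1,\qquad\sum_{\beta\ne\alpha,\ \beta\ \rm cold}|I_{\alpha\beta}|\le e^{CS_C}-1,\qquad\sum_\beta\Big|\frac{\partial I_{\alpha\beta}}{\partial\xi_\gamma}\Big|\le Cp_\gamma\Pi^4,$$
$$|J_{\alpha\beta}|\le Cp_\beta\Pi,\qquad|J_{\alpha\beta}-p_{\alpha\beta}\sigma'(h_\beta)|\le Cp_\beta\Pi(\Pi-1).$$
*Suppose also that $p_C\le1$. In any fixed $L^q$ norm, $e^{CS_C}-1=O(p_C)$. Moreover $\Pi-1=O(p_H+p_C)$ if $p_H\le1$, and $\Pi\le n^{C(T+1)}$ if $p_H\le n^2$.*

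*Proof.* Since $|b_\gamma|\le C(1+|\xi_\gamma|)$, we may apply (A.4) to (A.5). Take $X=1$ for the row sums of $I$, and $X=Cp_\beta$ for $J$. Hot variables do not depend on cold $u_\beta$, so only cold factors of $\Pi$ enter the second bound. Substituting the bound on $J$ back into (A.5) gives the last bound.

Differentiate the recursion for $I$ in $\xi_\gamma$. The result is the same recursion with an inhomogeneous term of row sum at most $Cp_\gamma\Pi+C(S_H+S_C)p_\gamma\Pi^2\le Cp_\gamma\Pi^3$. This gives the third bound.

For the moments, Jensen's inequality shows that $S_H/p_H$ and $S_C/p_C$ are uniformly sub-Gaussian. Now use $\Pi\le e^{C(S_H+S_C)}$ or $\Pi\le(1+CS_H)^Te^{CS_C}$. ∎

## B Proof of Main Theorems

**Proof of Lemma 4.2.** By (2.1), $\int w(x,\cdot)\,d\mu\le C$ and $\int w(x,\cdot)^2d\mu\le C\log n$ for every $x$. Also $w\le\sqrt n$. Chernoff bounds conditional on $x_i$ show that, outside an event of probability $o(n^{-2})$,
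$$\sum_jw(x_i,x_j)\le Cn,\qquad\sum_jw(x_i,x_j)^2\le n\log^2n\qquad\text{for all }i.$$
Two points lie within distance $1/n$ with probability $O(n^{-6})$. So the points are regular with probability $1-o(n^{-2})$.

By the Schur test, $\mathsf K$ and $\mathbf K=(k(x_i,x_j)/n)_{1\le i,j\le n}$ have norm at most $C$. Both are positive semidefinite. Choose $\theta_0$ so that $\theta_0C\le1/2$. Since $f^*-F_t=(I-\theta\mathsf K)^tf^*$,
$$\max\{R^*,4^{-t}\mathbb Ey^2\}\le R(F_t)\le1,\qquad\|F_t\|_\infty\le Ct\sqrt{\log n},$$
where the last bound uses Cauchy–Schwarz. By Assumption 3.2, $R(F_t)\ge n^{-o(1)}$ for $t\le T$.

The functions $F_t$ are deterministic. By Bernstein's inequality, outside another event of probability $o(n^{-2})$, for all $i$ and $t\le T$,
$$|\widehat R(F_t)-R(F_t)|\le n^{-1/3},\qquad\Big|\frac1n\sum_{j=1}^nk(x_i,x_j)(y_j-F_t(x_j))-\mathsf K(f^*-F_t)(x_i)\Big|\le n^{-1/3}.$$
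In the second bound we condition on $x_i$. The term $j=i$ contributes only $O(Tn^{-1/2}\log n)$.

We prove the pointwise bound by induction on $t$. Suppose it holds before time $t$. Then the earlier residuals are at most $T\log n$, and the earlier training losses are at least $n^{-0.006}$. By (3.2), condition (E1) holds with $\bar e=\theta\delta T\log n/\sqrt n$. Condition (E2) holds because $\theta^2\delta^2n^{-0.006}\ge n^{-1/4}$. Lemma 4.1 gives, for $s\le t$,
$$f_s(x_i)=\frac\theta n\sum_{s'<s}\sum_jk(x_i,x_j)r_{s',j}+E_{s,i},\qquad|E_{s,i}|\le\mathcal E:=C\zeta T^2\log^3n .$$
The differences $z_{s,i}=f_s(x_i)-F_s(x_i)-E_{s,i}$ start at zero and satisfy
$$z_{s+1,i}=z_{s,i}-\frac\theta n\sum_jk(x_i,x_j)(z_{s,j}+E_{s,j})+O(n^{-1/3}).$$
Since $\|I-\theta\mathbf K\|\le1$, we get $\|z_s\|_n\le CT\mathcal E$. Substitute this back and use Cauchy–Schwarz and regularity. For all $0\le i\le n$,
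$$|z_{t,i}|+\mathcal E\le CT^2\mathcal E\log n\le Cn^{-0.03}\log^4n\le n^{-1/50}.$$
This closes the induction and also gives the bound on $\widehat R(f_t)$. ∎

**Proof of Theorem 3.3.** By Lemma 4.2 and Markov's inequality, with probability at least $1-1/n$ over the sample, the conclusions of that lemma hold for all $x_0$ outside a set of measure $1/n$. Parts 1 and 2 follow from Lemmas 4.2 and 4.4. The same lemmas give, for $t\ge T$,
$$\|[f_t]-[F_T]\|_{L^2(\mu)}\le n^{-1/50}+e^{-cL}+2n^{-1/2}\le n^{-1/60}.$$

It remains to bound $\|F_T-f^*\|$, for which we use the standard spectral argument [21]. If $P$ lies in the reproducing kernel Hilbert space $\mathcal H$ of $k$, then
$$\|(I-\theta\mathsf K)^Tf^*\|\le\|f^*-P\|+\|P\|_{\mathcal H}\max_{0\le z\le1/\theta}\sqrt z\,(1-\theta z)^T\le\|f^*-P\|+\frac{\|P\|_{\mathcal H}}{\sqrt{\theta T}}.$$
Coefficientwise as power series, $\kappa^{\circ(\ell+1)}\ge a\kappa^{\circ\ell}+\kappa_3(\kappa^{\circ\ell})^3$ and $\Theta_L/a^L\ge\sum_{\ell\le L}\kappa^{\circ\ell}/a^\ell$. For odd $j$, the coefficient of $u^j$ in $\kappa^{\circ\ell}/a^\ell$ is therefore nondecreasing in $\ell$, and positive at $\ell=j$. So for odd $j\le L/2$, the coefficient of $(x\cdot x')^j$ in $k$ is at least a constant $c_j>0$. Hence $\|P\|_{\mathcal H}\le C_P$.

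Finally, $\mathcal X$ and $-\mathcal X$ are disjoint, so every continuous function on $\mathcal X$ has a continuous odd extension to their union. Density of odd polynomials follows from the Weierstrass theorem. ∎

**Proof of Theorem 3.4.** As above, with probability at least $1-1/n$ the points are regular for all $x_0$ outside a set of measure $1/n$. Lemma 5.1 gives the training bound and $\|[f_t]\|_{L^2(\mu)}\le2/\sqrt n$. The risk bound follows. ∎

Corollary 3.5 follows from the two theorems, this bound on $\|[f_t]\|$, and bounded convergence as $m\to\infty$.

## C Proofs for Large Learning Rate Lemmas

Throughout Appendices C and D, the points are regular and the coefficients are admissible.

Call a layer *shallow* if $\ell\le\ell_0=\lceil C_2\log n\rceil$, and *deep* otherwise. Choose $C_2$ so that $\ell_0\ge2\ell^*(1/n)$, and so that deep layers satisfy $\chi^{-\ell/2}\le n^{-4}$ and $\ell(a/\sqrt\chi)^\ell\le n^{-4}\lambda^\ell$.

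The symbol $\Xi$ denotes a quantity of the form $n^{C(T+1)}$. By Assumption 3.1, $\Xi^{\ell_0}=Q^{o(1)}$ and $Q=e^{o(L)}$, and $\Xi/Q$ is smaller than any power of $n$.

Put $s_{\alpha\beta}=\max\{|x_\alpha-x_\beta|,n^{-1/8}\}$ and $W^\ell_{\alpha\beta}=W_\ell(s_{\alpha\beta})\le w(x_\alpha,x_\beta)$. Let $\omega_\ell$ be the largest $|\Sigma^\ell_{\alpha\beta}|$ over split pairs. We prove two statements, each concerning the indices with time at most $t$.

**Statement B($t$).** In all layers, $\Sigma^\ell_{\alpha\alpha}\in[1/2,2]$ and $\|D^\ell\|\le1/Q$. In shallow layers, $\omega_\ell\le1/Q$.

**Statement F($t$).** For a constant $M$, the following hold in all layers.

- **(F1)** $\|h_\alpha-u_\alpha\|_4\le\zeta\lambda^\ell$, $\ \Phi^\ell_{\alpha\alpha}=1+O(\zeta\nu^\ell)$, and $\dot\Phi^\ell_{\alpha\beta}=\kappa'(\rho^{\ell-1}_{\alpha\beta})+O(\zeta\nu^\ell)$.
- **(F2)** Split pairs satisfy $|\rho^\ell_{\alpha\beta}|\le\varrho_\ell(1/n)$. If $\beta\prec\alpha$ is hot, then $|\rho^\ell_{\alpha\beta}|\le\varrho_\ell(s_{\alpha\beta})$.
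- **(F3)** For hot $\beta\prec\alpha$, the remainder $\mathcal R^\ell_{\alpha\beta}=A^\ell_{\alpha\beta}-e_\beta\Phi^\ell_{\alpha\beta}-\dot\Phi^\ell_{\alpha\beta}A^{\ell-1}_{\alpha\beta}$ satisfies $|\mathcal R^\ell_{\alpha\beta}|\le\zeta\bar e\,a^\ell W^\ell_{\alpha\beta}$.
- **(F4)** $|A^\ell_{\alpha\beta}|\le M\bar e(\ell+1)a^\ell W^\ell_{\alpha\beta}$ for hot $\beta$, and $|A^\ell_{\alpha\beta}|\le Q\chi^\ell|e_\beta|$ for cold $\beta$.

Statement B($-1$) is vacuous. The next two propositions therefore prove both statements for all $t$, with constants independent of $t$.

### C.1 The forward pass

**Proposition C.1.** *B($t-1$) implies F($t$).*

*Proof.* The forward variables up to time $t$ involve backward variables only before time $t$. We use induction on $\ell$. The claims that make sense at $\ell=0$ are immediate.

By (E1), $(n+1)T\bar e\le\sqrt n$. Hence (F4) at layer $\ell-1$ and (E3) give
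$$p_H\le n^2\chi^{-\ell/2},\qquad p_C\le Q^2\chi^{\ell/2}(a/\chi)^L,\qquad p_H+p_C\le n^{-2}\lambda^\ell\ \text{ in deep layers}.\tag{C.1}$$
We also note the identity
$$\mathcal R^\ell_{\alpha\beta}=\chi^{\ell/2}\,\mathbb E\big[\sigma'(h_\alpha)\big(J_{\alpha\beta}-p_{\alpha\beta}\sigma'(h_\beta)\big)\big].\tag{C.2}$$

*Step 1: the first bound of (F1), and (F3).* In a deep layer, $\|h_\alpha-u_\alpha\|_4\le C(p_H+p_C)$. Lemma A.4 gives $|\mathcal R^\ell_{\alpha\beta}|\le C\chi^{\ell/2}p_\beta(p_H+p_C)$. Both claims follow from (C.1) and $1\le W^\ell\le\sqrt n$.

In a shallow layer we need cancellation. By B($t-1$), the covariance of the hot $\xi_\beta$ is within $n^2/Q$ of its diagonal in operator norm. Taking matrix square roots, we can couple them with *independent* Gaussians $\tilde\xi_\beta$ of the same variances. These are independent of $u$, and $\|\xi_\beta-\tilde\xi_\beta\|_2\le Cn^2/Q$. Define
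$$\tilde h_\alpha=u_\alpha+\sum_{\gamma\prec\alpha,\ \gamma\ \rm hot}p_{\alpha\gamma}\sigma'(\tilde h_\gamma)\tilde\xi_\gamma .$$
For hot $\beta\prec\alpha$, its derivative in $\tilde\xi_\beta$ is
$$\tilde J_{\alpha\beta}=p_{\alpha\beta}\sigma'(\tilde h_\beta)+\sum_{\beta\prec\gamma\prec\alpha,\ \gamma\ \rm hot}p_{\alpha\gamma}\sigma''(\tilde h_\gamma)\tilde J_{\gamma\beta}\,\tilde\xi_\gamma .$$

By (A.4), $|h_\alpha-\tilde h_\alpha|\le C\Pi\,(S_C+p_H\max_{\gamma\ \rm hot}|b_\gamma-\tilde\xi_\gamma|)$. The differences $|J_{\alpha\beta}-\tilde J_{\alpha\beta}|$ satisfy the hypothesis of (A.4) with
$$X=Cp_\beta|h_\beta-\tilde h_\beta|+p_H\max_{\gamma\ \rm hot}\big|(\sigma''(h_\gamma)b_\gamma-\sigma''(\tilde h_\gamma)\tilde\xi_\gamma)\tilde J_{\gamma\beta}\big|+C(p_H\|D^\ell\|+S_C)\max_\gamma|J_{\gamma\beta}|.$$
Apply Lemma A.4 to both systems and use Hölder's inequality. This yields
$$\|h_\alpha-\tilde h_\alpha\|_4+\|J_{\alpha\beta}-\tilde J_{\alpha\beta}\|_2\le\Xi/Q.\tag{C.3}$$
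This error is negligible. Indeed $\ell=O(\log n)$, and $\bar e\ge1/n$ by (E2) once a hot step has been taken.

Write $W=W^\ell$ and $\bar p=M\bar e\,\ell a^{\ell-1}\chi^{-\ell/2}$, so that $|p_{\alpha\gamma}|\le\bar pW_{\alpha\gamma}$ for hot $\gamma$. Regularity and (E1) give
$$\bar p\Big(\sum_{\gamma\ \rm hot}W_{\alpha\gamma}^2\Big)^{1/2}\le CM\lambda^\ell n^{-1/16}\log n=o(\zeta)\lambda^\ell.\tag{C.4}$$
Conditionally on $u$, the sums defining $\tilde h$ and $\tilde J$ are martingales in the order of time. Burkholder's inequality and (C.4) give $\|\tilde h_\alpha-u_\alpha\|_4=o(\zeta)\lambda^\ell$.

The triangle inequality for distances implies $W_{\alpha\gamma}W_{\gamma\beta}\le16W_{\alpha\beta}(W_{\alpha\gamma}+W_{\gamma\beta})$. Suppose that $\|\tilde J_{\gamma\beta}\|_2\le2\|\sigma'\|_\infty\bar pW_{\gamma\beta}$ for all $\gamma\prec\alpha$. Orthogonality of martingale increments then gives
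$$\|\tilde J_{\alpha\beta}-p_{\alpha\beta}\sigma'(\tilde h_\beta)\|_2\le C\bar p^2\Big(\sum_{\gamma\ \rm hot}W_{\alpha\gamma}^2W_{\gamma\beta}^2\Big)^{1/2}=o(\zeta)\lambda^\ell\,\bar pW_{\alpha\beta}.$$
This closes the induction on $\tilde J$. With (C.2) and (C.3), it proves (F3).

*Step 2: variances and correlations.* Step 1 gives $\Phi^\ell_{\alpha\alpha}=V(\Phi^{\ell-1}_{\alpha\alpha})+O(\zeta\lambda^\ell)$. Since $V'(1)$ and $\lambda$ are below $\nu$, the rest of (F1) follows.

For odd functions $\psi_1,\psi_2$ and standard normals with correlation $\rho$, we have $|\mathbb E\psi_1(Z)\psi_2(Z')|\le|\rho|\|\psi_1\|_2\|\psi_2\|_2$. Applying this to the change of variances gives
$$\rho^\ell_{\alpha\beta}=\kappa(\rho^{\ell-1}_{\alpha\beta})+O\big(\zeta\nu^\ell(|\rho^{\ell-1}_{\alpha\beta}|+a^\ell)\big).\tag{C.5}$$

*Step 3: split pairs separate.* Fix a split pair. Let
$$\Delta_\ell=\Phi^\ell_{\alpha\alpha}+\Phi^\ell_{\beta\beta}-2\Phi^\ell_{\alpha\beta},\qquad q_\ell=\Phi^\ell_{\alpha\alpha}-\Phi^\ell_{\beta\beta},\qquad v^2=\sum_{\gamma\ \rm hot}(p_{\alpha\gamma}-p_{\beta\gamma})^2,$$
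where $p_{\alpha\gamma}=0$ unless $\gamma\prec\alpha$. We claim the following for a small constant $\epsilon$ and a constant $c_0\ll\epsilon^2$. In a shallow layer, suppose that $\Delta:=\Delta_{\ell-1}\le c_0$, that $|q_{\ell-1}|\le\epsilon\sqrt\Delta$, and that $\Delta+v^2\ge n^{-3}$. Then
$$\Delta_\ell\ge\chi_-\Delta+cv^2,\qquad|q_\ell|\le\epsilon\sqrt{\Delta_\ell}.\tag{C.6}$$

To prove this, write $\tilde h_\alpha-\tilde h_\beta=X+Y$ with $X=u_\alpha-u_\beta$. Then $\mathbb EX^2=\Delta$, $\mathbb E[Y|u]=0$ and $\|Y\|_4\le Cv$. For $\psi\in\{\sigma,\sigma^2\}$, Taylor's theorem, Step 1 and (C.3) give
$$\|\psi(h_\alpha)-\psi(h_\beta)-\psi'(u_\beta)(X+Y)\|_2\le C\sqrt{c_0}\,(\sqrt\Delta+v).\tag{C.7}$$

We have $\operatorname{Cov}(X,u_\beta)=(q_{\ell-1}-\Delta)/2$, so $\operatorname{Var}(X|u_\beta)\ge(1-C\epsilon^2)\Delta$. Also $\mathbb E\sigma'(u_\beta)^2\sigma'(\tilde h_\gamma)^2\ge c$, because $\sigma'>0$ and both arguments are bounded in $L^2$. By martingale orthogonality,
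$$\mathbb E\,\sigma'(u_\beta)^2(X+Y)^2\ge(\chi-o(1))(1-C\epsilon^2)\Delta+cv^2 .$$
With (C.7) for $\psi=\sigma$, this proves the first part of (C.6).

For $\psi=\sigma^2$, integration by parts gives $\mathbb E\psi'(u_\beta)(X+Y)=V'(\Phi^{\ell-1}_{\beta\beta})(q_{\ell-1}-\Delta)$. Therefore
$$|q_\ell|\le\epsilon\sqrt\Delta+C\sqrt{c_0}(\sqrt\Delta+v)\le(\epsilon\chi_-^{-1/2}+C\sqrt{c_0})\sqrt{\Delta_\ell},$$
which proves the second part.

Initially $q_0=0$ and $\Delta_0=|x_\alpha-x_\beta|^2$. If $\beta=(s,j)\prec\alpha$ is hot, then (E2) gives, in the first layer,
$$v^2\ge\chi^{-1}\sum_ie_{s,i}^2(x_\alpha\cdot x_i)^2\ge cn^{-1/4}.$$
In this case put $\bar s=s_{\alpha\beta}$. Up to exchanging $\alpha$ and $\beta$, all other split pairs have distinct inputs, and for them we put $\bar s=1/n$.

By (C.6), $\Delta_\ell\ge c\chi_-^\ell\bar s^2$ for $\ell\ge1$, until $\Delta_\ell$ first exceeds $c_0$. This happens by layer $\ell^*(\bar s)+C\le\ell_0$, and at that layer $\rho^\ell\le1-c_0/3$. Also $\rho^\ell\ge-C\zeta$ in all layers, by (C.5) and $\rho^0\ge0$. From then on, (A.1) and (C.5) give geometric decay of $|\rho^\ell|$. A second application, as in Lemma A.2, gives the rate $a$. This proves (F2).

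*Step 4: (F4).* For hot $\beta$, apply Lemma A.2(2) to $A^\ell_{\alpha\beta}/\bar e$, using (F1)–(F3) and $\epsilon_j=C$. The resulting constant does not depend on $M$, because Step 1 absorbed $M$ into $o(\zeta)$. Take $M$ to be that constant.

For cold $\beta$, (C.2) and Lemma A.4 give
$$\max_\alpha|A^\ell_{\alpha\beta}|\le2|e_\beta|+K_\ell\max_\alpha|A^{\ell-1}_{\alpha\beta}|,$$
with $K_\ell=\Xi$ in shallow layers and $K_\ell=\chi+C\zeta\nu^\ell$ in deep layers. The claim follows from $\Xi^{\ell_0}=Q^{o(1)}$. ∎

In particular, split pairs satisfy $\dot\Phi^\ell_{\alpha\beta}=a+o(1)$ in all deep layers.

### C.2 The backward pass

**Proposition C.2.** *F($t$) implies that $\Sigma^\ell_{\alpha\alpha}=1+o(1)$ and $\|D^\ell\|\le e^{-cL}$ for all $\ell$, and that $\omega_\ell\le e^{-cL}$ for $\ell\le L/2$. In particular it implies B($t$).*

*Proof.* We use downward induction on $\ell$, assuming $\|D\|\le1/Q$ and $\Sigma_{\alpha\alpha}\le2$ in layers $\ell$ and above. The bounds (C.1) hold by F($t$).

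*Step 1: variances.* By (F1) and the independence of $u$ and $\xi$, every pair satisfies
$$\Sigma^{\ell-1}_{\alpha\beta}=\chi^{-1}\dot\Phi^\ell_{\alpha\beta}\Sigma^\ell_{\alpha\beta}+O(\zeta\lambda^\ell+1/Q).\tag{C.8}$$
Since $\dot\Phi^\ell_{\alpha\alpha}=\chi+O(\zeta\nu^\ell)$ and $L/Q=o(1)$, the variances stay $1+o(1)$.

*Step 2: cold columns.* Let $D^\ell_H$ and $D^\ell_C$ be the largest row sums of $|D^\ell_{\alpha\beta}|$ over hot and cold $\beta\prec\alpha$. Let $D^\ell_\circ=\max_\alpha|D^\ell_{\alpha\alpha}|$. By (A.5),
$$\frac{\partial g_\alpha}{\partial u_\beta}=\xi_\alpha\sigma''(h_\alpha)I_{\alpha\beta}+\sum_{\gamma\preceq\alpha}D^\ell_{\alpha\gamma}\big[\sigma''(h_\alpha)\sigma(h_\gamma)I_{\alpha\beta}+\sigma'(h_\alpha)\sigma'(h_\gamma)I_{\gamma\beta}\big].\tag{C.9}$$
For cold $\beta\prec\alpha$, the term containing $I_{\beta\beta}=1$ has expectation $\dot\Phi^\ell_{\alpha\beta}D^\ell_{\alpha\beta}$. By Lemma A.4, the other terms have total expected size $O(p_C)$. With (E3) and (C.1),
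$$D_C^{\ell-1}\le(\sqrt\chi+o(1))D_C^\ell+CQ^2\chi^{\ell/2}(a/\chi)^L .$$
Iterating gives $D_C^\ell\le e^{o(L)}a^L$ in all layers.

*Step 3: integration by parts.* The variables $h_\alpha$ and $I_{\alpha\beta}$ depend on $\xi_\gamma$ only for $\gamma\prec\alpha$. Each hot $\gamma\prec\alpha$ is split from $\alpha$. Integrating by parts against $\xi_\alpha$ and using Lemma A.4 gives
$$\sum_\beta\big|\mathbb E\,\xi_\alpha\sigma''(h_\alpha)I_{\alpha\beta}\big|\le C(\omega_\ell p_H+p_C)\,\mathbb E\Pi^4 .\tag{C.10}$$
For a split pair, ordered so that $\beta$ is not later than $\alpha$, the same argument gives
$$\big|\chi\Sigma^{\ell-1}_{\alpha\beta}-\dot\Phi^\ell_{\alpha\beta}\Sigma^\ell_{\alpha\beta}\big|\le C(\omega_\ell p_H+p_C)\|\Pi\|_2+C\|D^\ell\| .\tag{C.11}$$

*Step 4: contraction.* In a deep layer, replace $I$ by the identity inside the sum in (C.9). The expected error has row sum at most $Cn^2\chi^{-\ell/2}\|D^\ell\|$. For hot $\beta\prec\alpha$, the coefficient of $D^\ell_{\alpha\beta}$ is then $a+o(1)<1$. For $\beta=\alpha$, the coefficient of $D^\ell_{\alpha\alpha}$ is $\mathbb E(\sigma\sigma')'(h_\alpha)=V'(1)+o(1)$, which is below $1$ in absolute value. Together with (C.10) and (C.11), this gives
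$$\begin{aligned}D_H^{\ell-1}&\le\chi^{-1/2}D_H^\ell+\mathcal E_\ell,\\D_\circ^{\ell-1}&\le\chi^{-1/2}D_\circ^\ell+CD_H^\ell+\mathcal E_\ell,\\\omega_{\ell-1}&\le\chi^{-1/2}\omega_\ell+C(D_H^\ell+D_\circ^\ell)+\mathcal E_\ell,\end{aligned}$$
where $\mathcal E_\ell=Cn^2\chi^{-\ell/2}(\omega_\ell+D_H^\ell+D_\circ^\ell)+e^{-cL}$. In the first line, the source term $\chi^{-(\ell-1)/2}\omega_{\ell-1}\sum_{\beta\ \rm hot}|e_\beta|$ has been absorbed into $\mathcal E_\ell$ using the third line.

For a small constant $\epsilon$, put $Z_\ell=D_H^\ell+\epsilon D_\circ^\ell+\epsilon^2\omega_\ell$. Then $Z_{\ell-1}\le(1-c)Z_\ell+e^{-cL}$, so $Z_\ell\le Ce^{-c(L-\ell)}$ for $\ell\ge\ell_0$. It follows that $\mathcal E_\ell\le e^{-cL}$ in every deep layer. The first two lines then give $D_H^\ell,D^\ell_\circ\le e^{-cL}$ there.

In shallow layers, (C.9)–(C.11) and Lemma A.4 give $Z_{\ell-1}\le\Xi(Z_\ell+e^{-cL})$. The total loss over these layers is $\Xi^{\ell_0}=e^{o(L)}$. ∎

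### C.3 Proof of Lemma 4.1

Fix a hot $\beta\prec\alpha$ and drop the pair subscripts. Put $\bar u=(1-n^{-1/4})\,x_\alpha\cdot x_\beta$ and $\bar\rho_\ell=\kappa^{\circ\ell}(\bar u)$. By (F2) and Lemma A.2(3), both $|\rho^\ell|$ and $\bar\rho_\ell$ are at most $\varrho_\ell(s_{\alpha\beta})$.

Apply Lemma A.2(2) to $\rho^\ell-\bar\rho_\ell$, using (C.5) and $\epsilon_j=C\zeta\nu^j$. With (F1), we obtain
$$|\rho^\ell-\bar\rho_\ell|+|\Phi^\ell-\bar\rho_\ell|\le C\zeta a^\ell W^\ell,\qquad|\dot\Phi^\ell-\kappa'(\bar\rho_{\ell-1})|\le C\zeta w\,\nu^\ell .$$
Now $X_\ell=A^\ell-e_\beta\Theta_\ell(\bar u)$ satisfies $|X_0|\le\zeta\bar e$ and
$$X_\ell=\dot\Phi^\ell X_{\ell-1}+e_\beta(\Phi^\ell-\bar\rho_\ell)+e_\beta\big(\dot\Phi^\ell-\kappa'(\bar\rho_{\ell-1})\big)\Theta_{\ell-1}(\bar u)+\mathcal R^\ell .$$
The last three terms total at most $C\zeta\bar e\,w\,a^\ell W^\ell$. Lemma A.2(2) gives
$$\Big|\frac{A^L_{\alpha\beta}}{(L+1)a^L}-e_\beta\,k(x_\alpha,x_\beta)\Big|\le C\zeta\bar e\,w(x_\alpha,x_\beta)^2 .$$
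Sum over $\beta$, and use regularity, (A.3) and the value of $\Gamma$. ∎

## D Proofs for Small Learning Rate

### D.1 Proof of Lemma 4.3

For equal indices, combine (A.3), (F1) and Proposition C.2. For split pairs, the terms of (A.3) with $\ell\le L/2$ are small because $\omega_\ell\le e^{-cL}$. The other terms total $O(\chi^{L/2})$.

Now let $\alpha,\alpha'$ be twins. In layer $\ell$, define
$$d_\ell=\|\sigma(h_\alpha)-\sigma(h_{\alpha'})\|_2,\qquad\Lambda_\ell=\sum_{\beta\ \rm hot}|A^\ell_{\alpha\beta}-A^\ell_{\alpha'\beta}|,$$
with $d_0=\Lambda_0=0$. We show by induction that both are exponentially small. Write $h_\alpha-h_{\alpha'}=X+Y$ with $X=u_\alpha-u_{\alpha'}$. Then
$$\|X\|_2=d_{\ell-1},\qquad\|Y\|_2\le C(\chi^{-\ell/2}\Lambda_{\ell-1}+p_C).$$

Centered jointly Gaussian variables $X,G$ satisfy $\mathbb EX^2\sigma'(G)^2\le\mathbb EX^2\,\mathbb E\sigma'(G)^2$. To see this, regress $X$ on $G$ and use that $\sigma'(G)^2$ decreases in $|G|$. Apply this inequality along the segment from $u_{\alpha'}$ to $u_\alpha$, where the variance is $1+o(1)$. Shifting the segment to start at $h_{\alpha'}$ costs $O(\zeta\|X\|_4)$, by (F1). Hence
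$$d_\ell\le(\sqrt\chi+o(1))\,d_{\ell-1}+C\|Y\|_2 .$$

For $\Lambda_\ell$, use
$$A^\ell_{\alpha\beta}=e_\beta\Phi^\ell_{\alpha\beta}+\sum_{\gamma\prec\alpha}A^{\ell-1}_{\alpha\gamma}\,\mathbb E\Big[\sigma'(h_\alpha)\frac{\partial g_\gamma}{\partial\xi_\beta}\Big].$$
By (A.5) and Lemma A.4,
$$\sum_{\beta\ \rm hot}\Big|\frac{\partial g_\gamma}{\partial\xi_\beta}\Big|\le\sigma'(h_\gamma)\mathbf 1_{\gamma\ \rm hot}+C(1+|\xi_\gamma|)\,p_H\Pi .$$
Subtract the formulas for $\alpha$ and $\alpha'$, and bound the terms with cold $\gamma$ separately. In a deep layer, (C.1) gives
$$\Lambda_\ell\le(a+o(1))\Lambda_{\ell-1}+Cn^2\big(\|X+Y\|_2+p_C\big).$$

So $P_\ell=d_\ell+n^{-3}\Lambda_\ell$ satisfies $P_\ell\le(\sqrt\chi+o(1))P_{\ell-1}+Cp_C$ in deep layers. In shallow layers, the same subtraction gives $P_\ell\le\Xi(P_{\ell-1}+p_C)$. By (C.1),
$$P_\ell\le e^{o(L)}\chi^{\ell/2}(a/\chi)^L\le e^{-cL}.$$

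It follows that $\Phi^\ell_{\alpha\alpha'}=1+o(1)$ and $\dot\Phi^\ell_{\alpha\alpha'}=\chi+O(\zeta\nu^\ell+e^{-cL})$. Then (C.8) gives $\Sigma^\ell_{\alpha\alpha'}=1+o(1)$ in every layer, and (A.3) completes the proof. ∎

### D.2 Proof of Lemma 4.4

We show by induction on $t\ge T$ that
$$\|r_{t+1}\|_n\le(1-\tau_t/100)\,\|r_t\|_n .\tag{D.1}$$
If this holds at the earlier cold steps, telescoping gives $\sum_{s=T}^t\tau_s\|r_s\|_n\le101\|r_T\|_n\le202$. By (3.2), the cold coefficients through step $t$ have total size at most $Cn^{3/2}(L+1)(a/\chi)^L$. Thus (E3) holds through step $t$.

Scaling step $t$ by $z\in[0,1]$ preserves admissibility. Let $H^{(z)}$ be the corresponding matrix. At finite width, apply the fundamental theorem of calculus along the segment from $U_t$ to $U_{t+1}$. Over finitely many steps, the weight norms $\|U^\ell\|_{\rm op}/\sqrt m$ stay almost surely bounded, so the integrand is bounded uniformly in $z$ and $m$. Letting $m\to\infty$ gives the exact identity
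$$f_{t+1}(x_i)-f_t(x_i)=\frac{2\tau_t}{\Theta_L(1)}\sum_{j=1}^nr_{t,j}\int_0^1H^{(z)}_{(t+1,i),(t,j)}\,dz .$$

The two indices are twins if $i=j$, and split otherwise. By Lemma 4.3, $r_{t+1}=(I-2\tau_t(I+E_t))\,r_t$ with $\|E_t\|_{\rm op}=o(1)$. Since $|1-2\tau|\le1-\tau/50$ on $[0,0.99]$, this proves (D.1), and hence the bound on the training loss.

For $i=0$, all pairs are split. Therefore
$$|f_t(x_0)-f_T(x_0)|\le2ne^{-cL}\sum_{s\ge T}\tau_s\|r_s\|_n\le e^{-c'L}.\qquad∎$$
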